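# Learning ReLU Networks with Additive Noise on Linearly Separable Data: Optimality, Doubly Exponential Time, and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Giannakis, and Chen showed that stochastic gradient descent (SGD) trains a two-layer ReLU network to zero hinge loss on linearly separable data when noise is injected into the ReLU activity indicators. This paper asks what happens when the noise is added to the weights instead, as in perturbed SGD and Langevin dynamics. We prove that constant additive noise also reaches a global minimum almost surely, from any initialization and at any width. However, it can take *doubly exponential* time. We construct $n$ nearly orthonormal samples on which a network of width $k\le cn/\log n$ needs $\exp(\exp(cn/k))$ iterations with high probability. This holds for every step size, every noise variance, and every scale of Gaussian initialization, even if the noise is switched on and off adaptively. An upper bound for all separable data matches the inner exponent up to logarithmic factors when $k$ is polylogarithmic. On the same samples, indicator noise needs polynomially many iterations, and plain SGD can succeed once $k$ is a large multiple of $n$.

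## 1 Introduction

Adding Gaussian noise to the gradient is a standard way to keep a non-convex optimization method from stalling. For smooth losses it escapes strict saddle points in polynomial time [7], [9]. Under a dissipativity condition it also approaches global minima, in a time that may be exponential in the dimension [15].

Wang, Giannakis, and Chen [17] put the noise elsewhere. Their algorithm perturbs some of the ReLU activity indicators in the gradient, and it fits linearly separable data after a Perceptron-type number of updates. Their Remark 2 attributes the ability to escape local minima to this placement. They do not analyze the usual placement, so it is open whether the distinction matters.

There is reason to think that it should not. On separable data, every weight matrix is joined to a global minimum by a straight line along which the loss never increases. Additive noise therefore has no barrier in the loss to climb. We show that it does arrive, but that the placement of the noise separates polynomial from doubly exponential time.

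The contributions are as follows.

- **c1)** SGD with constant additive noise reaches zero loss almost surely on all separable data, with an explicit tail bound on the time (Theorem 1).
- **c2)** A doubly exponential lower bound holds for all step sizes, noise levels, and initialization scales, at widths up to order $n/\log n$. Every deterministic noise schedule needs at least exponential time (Theorem 2 and Corollary 1).
- **c3)** On the same data, indicator noise takes polynomial time, and the range of widths in c2) is optimal up to a factor $\log n$ (Propositions 2 and 3).

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 gives the two bounds. Section 5 treats indicator noise and larger widths, and Section 6 concludes. The longer proofs are in the Appendix.

*Notation.* Matrices carry the Frobenius norm and inner product. The letters $c$ and $C$ denote positive universal constants that may change between statements.

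## 2 Related Work

Brutzkus et al. [5] proved that SGD fits separable data with leaky ReLU networks, and that ReLU networks have bad local minima. On the canonical basis of $\mathbb R^n$, they showed that plain SGD passes from failure to success at about $\log_2 n$ neurons of each sign. Laurent and von Brecht [11] traced the bad minima to samples that activate no neuron. Boursier and Flammarion [4] showed that, from small initialization, the collective alignment of neurons can lead to spurious stationary points. Our hard instance adds one sample per class to the basis used in [5] and [17], and it also relies on a collective drift. The difference is that the failure survives every initialization scale and persistent noise. Some bound on the width is to be expected, since width polynomial in the inverse margin and in $\log n$ suffices for gradient descent [8].

For additive noise, Zhang, Liang, and Charikar [18] obtained polynomial hitting times, with an application to linear classifiers. Convergence of Langevin methods has been studied for regularized two-layer networks [10], in the lazy regime [14], and for deep networks in continuous time [16]. Abbe and Sandon [1] proved that noisy gradient methods fail on parities, whereas our data are easy for the Perceptron.

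That entropy alone can trap a local Markov chain is known from free-energy barriers in statistical inference [2], [3]. Our lower bound concerns the discrete algorithm at an arbitrary step size and uses no Gibbs measure. Its second exponential comes from scale invariance, which also underlies the power-law exit times of Brownian motion from cones [6]. We know of no earlier superpolynomial lower bound for additive-noise SGD on separable data that holds for all step sizes and noise levels.

## 3 Problem Formulation

We use the setting of [17]. The training set $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ has $x_i\in\mathbb R^d$, $\|x_i\|\le1$, and $y_i\in\{\pm1\}$. Some vector $\omega^*$ satisfies $y_i\,\omega^{*\top}x_i\ge1$ for all $i$, and we write $B:=\|\omega^*\|\ge1$. With $\sigma(z)=\max\{0,z\}$, the network and its loss are

$$f(x;W)=\sum_{j=1}^k v_j\,\sigma(w_j^\top x),\qquad L_{\mathcal S}(W)=\frac1n\sum_{i=1}^n\max\{0,\,1-y_if(x_i;W)\}.$$

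The vector $v$ is fixed and has non-zero entries of both signs. Put $v_{\min}:=\min_j|v_j|$. Neuron $j$ is *positive* or *negative* according to the sign of $v_j$. We call $v$ *balanced* if half of its entries equal $1$ and half equal $-1$, as in the experiments of [17]. Let $\Omega$ be the matrix with rows $\operatorname{sgn}(v_j)\,\omega^{*\top}$.

**Proposition 1.** *For every $W$, the function $\lambda\mapsto L_{\mathcal S}(W+\lambda\Omega)$ is non-increasing and vanishes for large $\lambda$.*

Indeed, the input of neuron $j$ on sample $i$ increases to $+\infty$ if $y_iv_j>0$, and decreases to $-\infty$ otherwise.

Thus every bad local minimum can be left without raising the loss. We ask two questions. Q1) Does additive noise always find a global minimum? Q2) How long can it take?

## 4 Main Results

### 4.1 Algorithm

> **Algorithm 1. SGD with additive noise.**
>
> **Input:** data $\mathcal S$, second layer $v$, step size $\eta>0$, initialization $W^0$.
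>
> **For** $t=0,1,2,\dots$
>
> 1. Pick a sample $(x,y)$ uniformly from $\mathcal S$.
> 2. Let $G^t$ have rows $\mathbb 1\{yf(x;W^t)<1\}\,\mathbb 1\{x^\top w_j^t\ge0\}\,yv_jx^\top$.
> 3. Choose $\beta_t\ge0$, and draw a fresh matrix $E^t$ of independent $\mathcal N(0,1)$ entries.
> 4. Set $W^{t+1}=W^t+\eta G^t+\beta_tE^t$.

The level $\beta_t$ may depend on $W^0,\dots,W^t$ and on all samples picked so far, including the current one. We study the hitting time

$$\tau:=\min\{t:\ L_{\mathcal S}(W^t)=0\}.$$

*Remark 1.* The choice $\beta_t\equiv0$ is plain SGD, and constant $\beta_t$ is stochastic gradient Langevin dynamics. Adaptive choices include perturbing only when the gradient is small, in the spirit of [9], or only when the picked sample has positive loss.

### 4.2 Convergence analysis

The answer to Q1) is yes.

**Theorem 1 (Optimality).** *Let $\beta_t\equiv\beta>0$, and let $\mathcal S$, $v$, $\eta$, and $W^0$ be arbitrary as above. Put*

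$$b:=\frac{2+\eta\|v\|^2}{2v_{\min}},\qquad \ell_0:=\left\lceil\frac{(\|W^0\|+b)^2}{\beta^2}\right\rceil .$$

*Then for all $t>0$,*

$$\mathbb P(\tau>t)\le3\,(\ell_0/t)^{\alpha},\qquad \alpha:=\exp\!\big(-CkB^2\log^2(nkB)\big).$$

*In particular, $\tau<\infty$ almost surely.*

The proof, in Appendix A.2, applies Novikoff's argument [13] to the weights with the accumulated noise subtracted. If the noise stays aligned with $\Omega$ for long enough, it overtakes everything the gradient steps have contributed. Each attempt at this takes a polynomial factor longer than the one before, so the resulting bound on the median of $\tau$ is doubly exponential.

### 4.3 Lower bound

The second exponential cannot be removed. Let $\delta\in(0,1/2]$ be the universal constant specified in Appendix A.3, and put $\kappa:=\delta/\sqrt m$. The positive class consists of the following unit vectors in $\mathbb R^{m+1}$:

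$$x_i=e_i\quad(1\le i\le m),\qquad x_0=\sqrt{1-\delta^2}\,e_0-\kappa\sum_{i=1}^m e_i .$$

The negative class is a copy of this set in an orthogonal subspace. Call the union $\mathcal S_m$. It has $n=d=2m+2$, and distinct samples have inner product $0$ or $-\kappa$.

The vector $\omega=\sum_{i\ge1}e_i+(1+\delta\sqrt m)(1-\delta^2)^{-1/2}e_0$ has inner product $1$ with each of $x_0,\dots,x_m$. Hence $\omega^*=(\omega,-\omega)$ separates $\mathcal S_m$, with $n\le B^2\le3n$.

Let $W^0$ have independent $\mathcal N(0,\rho^2)$ entries, where $\rho=0$ is allowed. Define the accumulated noise scale

$$s_t:=\Big(\rho^2+\sum_{r<t}\beta_r^2\Big)^{1/2}.$$

**Theorem 2 (Lower bound).** *Run Algorithm 1 on $\mathcal S_m$ with balanced $v$, width $2\le k\le cn/\log n$, any $\eta>0$, and any $\rho\ge0$. Suppose that $R$ fixed intervals of the form $(2^{l-1},2^l]$, $l\in\mathbb Z$, almost surely contain all non-zero values among $s_0,\dots,s_T$. Then with probability at least*

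$$1-n^{-1/4}-R\,e^{-cn/k},$$

*each of $W^0,\dots,W^T$ has a sample with $yf(x;W^t)\le0$. In particular, $\tau>T$.*

In effect, the algorithm gets one attempt each time the accumulated noise doubles, however many iterations the doubling takes.

**Corollary 1.** *In the setting of Theorem 2, the following hold for $T\ge1$.*

1. *If the levels are chosen adaptively from $\{0\}\cup[\beta,Q\beta]$, for any $\beta>0$ and $Q\ge1$, then*
$$\mathbb P(\tau\le T)\le n^{-1/4}+\big(3+\log_2(QT)\big)e^{-cn/k}.$$
2. *The same bound with $Q=1$ holds for every deterministic non-increasing schedule.*
3. *Every deterministic schedule has $\mathbb P(\tau\le T)\le n^{-1/4}+(T+1)e^{-cn/k}$.*
4. *Fix $\eta$, $\rho$, and $\beta_t\equiv\beta>0$. With probability tending to one as $n\to\infty$,*
$$\frac{cn}{2k}\le\log\log\tau\le Ckn\log^2n .$$

For part 1, each $s_t^2$ equals $\rho^2$ or lies in $[\rho^2+\beta^2,\rho^2+Q^2\beta^2T]$. For part 2, $s_T\le\sqrt T s_1$. For part 3, take $R=T+1$. Part 4 combines part 1 with Theorem 1, applied conditionally on $W^0$ at $t=\ell_0e^{n/\alpha}$.

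The idea behind Theorem 2 is as follows. Noise of scale $s$ makes the output about $-s\sqrt k$ on a constant fraction of the samples $e_i$. Repairing each of these moves the active positive neurons by about $s/\sqrt k$ along $e_i$. Every repair slightly lowers their input on $x_0$, and the total decrease is of order $s\sqrt{m/k}$. The noise in the direction $x_0$ is only of order $s$, so $x_0$ activates no positive neuron. Stronger noise causes proportionally larger repairs, and so it deepens the trap at the same rate.

The main work is to show that *every* positive neuron receives its share of the repairs, at every scale and for every step size. This is done in Appendices A.3–A.5.

## 5 Indicator Noise and Over-parameterization

The algorithm of [17] takes $\beta_t=0$. For each neuron with $yv_j>0$, it replaces the activity indicator in $G^t$ by $\mathbb 1\{x^\top w_j^t+\epsilon_j^t\ge0\}$, where $\epsilon_j^t\sim\mathcal N(0,\gamma^2)$. By [17, Thm. 1], for balanced $v$ and $W^0=0$ it makes at most $T_k^0=k(k+2/\eta)B^2$ non-zero updates. This gives a bound on the total number of iterations.

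**Proposition 2.** *On $\mathcal S_m$, with balanced $v$, $W^0=0$, and $\gamma\ge\eta T_k^0$, the algorithm of [17] reaches zero loss in at most $21k(k+2/\eta)n^2$ iterations in expectation.*

To see this, note that $|x^\top w_j^t|\le\eta T_k^0\le\gamma$ throughout. A perturbed indicator therefore equals one with probability above $1/7$. While the loss is positive, each iteration makes a non-zero update with probability at least $1/(7n)$.

For example, take $\eta=1$, $W^0=0$, and any fixed even width. Indicator noise needs $O(n^2)$ iterations on $\mathcal S_m$, while additive noise of any constant variance needs $\exp(\exp(\Omega(n)))$.

The trap can also be removed by widening the network.

**Proposition 3.** *Let $v$ be balanced, $k\ge Cn$, $\rho=1$, $\eta=1/\sqrt k$, and $\beta_t\equiv0$. With probability at least $0.9$, Algorithm 1 reaches zero loss on $\mathcal S_m$ after $O(n)$ non-zero updates.*

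The proof is in Appendix A.6. Thus the condition on $k$ in Theorem 2 cannot be relaxed by more than a factor of order $\log n$.

## 6 Conclusions

Both additive noise and indicator noise escape the bad local minima of two-layer ReLU networks on separable data. Indicator noise does so in polynomial time. Additive noise can take doubly exponential time, even on nearly orthonormal data and with order $n^2/\log n$ weights.

The two bounds on $\log\log\tau$ differ by a factor of order $k^2\log^2n$, so the exact dependence on the width remains open. The lower bound is proved for the unregularized model with a fixed second layer and no appended bias coordinate. Weight decay and training of both layers are not covered.

## Appendix

### A.1 Standard facts

Let $\xi$ be a standard multidimensional Brownian motion. For a path $\phi$ starting at zero, put $\|\phi\|_{\rm CM}^2:=\int\|\phi'\|^2$.

**(F1)** If $g$ is $\lambda$-Lipschitz for $\|\cdot\|_{\rm CM}$, then $\mathbb P(g(\xi)\ge\mathbb Eg(\xi)+r)\le e^{-r^2/(2\lambda^2)}$. This is Gaussian concentration.

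**(F2)** For every measurable set $\mathcal A$ of paths,
$$\mathbb P(\xi\in\mathcal A)\ge\mathbb P(\xi+\phi\in\mathcal A)^2\,e^{-\|\phi\|_{\rm CM}^2}.$$
This follows from the Cameron–Martin formula and the Cauchy–Schwarz inequality.

**(F3)** If $g_1,\dots,g_k:\mathbb R\to\mathbb R$ are $1$-Lipschitz, then
$$\mathbb E\sup_{u\le1}\Big|\sum_{j=1}^k\big[g_j(\xi_j(u))-\mathbb Eg_j(\xi_j(u))\big]\Big|\le8\sqrt k .$$
Symmetrization, the contraction principle [12, Thm. 4.12], and Doob's inequality each contribute a factor $2$.

### A.2 Proof of Theorem 1

Projecting onto the span of the data, we may assume $d\le n$. Put

$$Z^t:=\beta\sum_{r<t}E^r,\qquad D^t:=W^t-Z^t,\qquad \chi_{ji}^t:=y_i\operatorname{sgn}(v_j)\,(Z^tx_i)_j .$$

**Lemma 1.** *If $\lambda\ge0$ and $\chi_{ji}^t\ge b-\lambda$ for all $i,j$, then $\|D^{t+1}-\lambda\Omega\|\le\|D^t-\lambda\Omega\|$.*

*Proof.* We have $D^{t+1}=D^t+\eta G^t$, so assume $G^t\ne0$, and let $i$ be the picked index. Then $\langle W^t,G^t\rangle=y_if(x_i;W^t)<1$. Summing over the active neurons,
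$$\langle Z^t+\lambda\Omega,G^t\rangle\ge\sum_{j\text{ active}}|v_j|(\chi_{ji}^t+\lambda)\ge bv_{\min}.$$
Hence $\langle D^t-\lambda\Omega,G^t\rangle\le-\eta\|v\|^2/2$. Expand the square and use $\|G^t\|\le\|v\|$. ∎

Let $J:=\lceil36kB^2\rceil$ and $A:=2\sqrt{\log(2nkJ)}$. We split the run into trials. A trial starting from $W$ has parameter $\ell:=\lceil(\|W\|+b)^2/\beta^2\rceil$ and lasts $J\ell$ iterations. Restart the clock and $Z$ at its beginning, and put $s:=\beta\sqrt\ell\ge\|W\|+b$. The trial is *good* if, for all $i,j$,

$$\chi_{ji}^t\ge-As\quad(t\le\ell),\qquad \chi_{ji}^t\ge A\beta\sqrt t\quad(\ell\le t\le J\ell).$$

*A good trial ends at zero loss.* Lemma 1 with $\lambda=2As$ gives
$$\|D^\ell\|\le\|W\|+4As\sqrt kB\le5As\sqrt kB .$$
From time $\ell$ on, it applies with $\lambda=0$, so the same bound holds for $D^{J\ell}$. At the end of the trial,
$$y_i\operatorname{sgn}(v_j)\,w_j^\top x_i\ge As(\sqrt J-5\sqrt kB)\ge s\ge1/v_{\min}$$
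for all $i,j$. Every margin is then at least one.

*Probability of a good trial.* Apply the Gaussian maximal inequality on $[0,2^{l+1}\ell]$ for $0\le l\le\log_2J$. It shows that $\chi_{ji}^t\ge-A\beta\sqrt{\max\{t,\ell\}}$ for all $i,j$ and $t\le J\ell$, except with probability at most $nkJe^{-A^2/4}=1/2$.

Any such noise path becomes good after adding $2A\beta\min\{t/\sqrt\ell,\sqrt t\}\,\Omega$. Divided by $\beta$, this shift has squared Cameron–Martin norm at most $kB^2A^2(4+\log J)$. By (F2), each trial is good, conditionally on the past, with probability at least
$$\pi_0:=\tfrac14\exp\!\big(-kB^2A^2(4+\log J)\big).$$

*Length of the trials.* Let $Z^*:=\max_{t\le J\ell}\|Z^t\|$, so that $\mathbb E(Z^*)^2\le4knJs^2$ by Doob's inequality. Lemma 1 with $\lambda=Z^*+b$ shows that the final state $W'$ of any trial satisfies
$$\|W'\|+b\le3\sqrt kB\,(Z^*+s).$$
The next parameter thus has conditional mean at most $M\ell$, where $M:=100k^2B^2nJ$. Since $J\le M-1$, the first $N$ trials have expected total length at most $\ell_0M^N$. Therefore
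$$\mathbb P(\tau>t)\le(1-\pi_0)^N+\ell_0M^N/t .$$

The theorem is trivial for $t<\ell_0$. Otherwise take $N=\lfloor\log(t/\ell_0)/(2\log M)\rfloor$. The right side is at most $3(\ell_0/t)^{\pi_0/(2\log M)}$, and $\pi_0/(2\log M)\ge\alpha$. ∎

### A.3 Proof of Theorem 2

By taking $c$ small, we may assume that $m$ exceeds any given universal constant.

**Coupling and notation.** Let $\Xi$ be a standard Brownian motion in $\mathbb R^{k\times d}$, independent of the picked samples. Realize $W^0$ as $\Xi(s_0^2)$ and $\beta_tE^t$ as $\Xi(s_{t+1}^2)-\Xi(s_t^2)$. By the strong Markov property, this gives the law of Algorithm 1, also for adaptive levels. Conditionally on $\Xi$, the picks remain independent and uniform.

We consider only the positive class, since gradient steps on the negative class are orthogonal to it. Put

$$\xi_{ji}(u):=(\Xi(u)x_i)_j,\qquad F_i(u):=\sum_jv_j\sigma(\xi_{ji}(u)),\qquad z_{ji}^t:=x_i^\top w_j^t .$$

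Each $\xi_{ji}$ is a standard Brownian motion, and those with $i\ge1$ are independent.

Say that $x_i$ *pushes* neuron $j$ at iteration $t$ if it is picked, $f(x_i;W^t)<1$, and $z_{ji}^t\ge0$. Let $a_{ji}^t$ be $\eta$ times the number of such pushes before $t$. Put

$$U_j^t:=\sum_{i=1}^ma_{ji}^t,\qquad H_i^t:=\sum_{j=1}^ka_{ji}^t,\qquad h:=\eta+\frac1k .$$

For $i\ge1$ we have

$$z_{ji}^t=\xi_{ji}(s_t^2)+v_j(a_{ji}^t-\kappa a_{j0}^t),\qquad z_{j0}^t=\xi_{j0}(s_t^2)+v_j(a_{j0}^t-\kappa U_j^t).\tag{1}$$

Since $\sigma$ is non-decreasing, $1$-Lipschitz, and linear on $[0,\infty)$,

$$\sum_{j\text{ positive}}a_{ji}^t\,\mathbb 1\{\xi_{ji}(s_t^2)\ge0\}-\kappa\sum_ja_{j0}^t\ \le\ f(x_i;W^t)-F_i(s_t^2)\ \le\ H_i^t.\tag{2}$$

**Regular scales.** Let $q>0$ be the probability that a standard Brownian motion is at least $\sqrt u$ at all times $u\in[1/2,1]$. Set $C_1:=4/q^2$ and $\delta:=1/(2C_1)$.

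Call $i\ge1$ *spread* at scale $s>0$ if, for all $u,u'\in[s^2/k,s^2]$, at least $k/C_1$ positive neurons satisfy both $\xi_{ji}(u)\ge\sqrt u$ and $\xi_{ji}(u')\ge0$. Define

$$X_i(u):=\sum_j\sup_{u'\le u}|\xi_{ji}(u')|,\qquad F_i^*(s):=\sup_{u\le s^2}|F_i(u)|,$$

$$Y_i(s):=X_i(s^2/k)+F_i^*(s)+X_i(s^2)\,\mathbb 1\{i\text{ is not spread at }s\}.$$

Let $C_2,K,p,\varepsilon$ be constants, to be fixed below. For a positive neuron $j$, let $\mathcal I_j(s)$ be the set of $i\ge1$ such that

- (a) $Y_i(s/K)\le100C_2\sqrt k\,s/K$;
- (b) $\xi_{ji}(u)\ge\sqrt u$ on $[s^2/K^2,s^2]$;
- (c) $F_i(u)\le-\sqrt k\,s$ on $[s^2/4,s^2]$.

Put also $\mathcal I_j(0):=\{1,\dots,m\}$. The scale $s>0$ is *regular* if

- (R1) $|\xi_{j0}(u)|\le\varepsilon s\sqrt{m/k}$ for all $j$ and all $u\le s^2$;
- (R2) $\sum_{i\ge1}Y_i(s)\le C_2m\sqrt k\,s$;
- (R3) $|\mathcal I_j(s)|\ge pm$ for every positive $j$.

Regularity depends only on $\Xi$. The next two lemmas are proved in Appendices A.4 and A.5.

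**Lemma 2.** *There is a universal $C_2$, and for each $K\ge4$ there is $p\in(0,1)$, with the following property. For each $\varepsilon\in(0,1)$ there is $c>0$ such that, if $2\le k\le cn/\log n$, every fixed scale is regular with probability at least $1-\frac12e^{-cn/k}$.*

**Lemma 3.** *Suppose that (R1) and (R2) hold at $s$. Suppose also that, for all $r<t$, we have $s_r\le s$ and $\kappa a_{j0}^r\le s_r/\sqrt k$ for every positive $j$. Then*
$$H_i^t\le C_3\big(kh+\sqrt k\,s+Y_i(s)\big)\qquad(1\le i\le m),$$
*where $C_3\ge1$ depends only on $C_1$ and $C_2$.*

Fix $K:=4C_3(1+100C_2)$, take $p$ from Lemma 2, and set

$$\varepsilon_1:=\min\Big\{\frac p4,\frac1{4C_3}\Big\},\qquad \varepsilon_2:=\frac{\varepsilon_1p^2}{128},\qquad \varepsilon:=\frac{\delta\varepsilon_2}2 .$$

Let $\bar s_t$ be the least power of two that is at least $s_t$, with $\bar s_t=0$ if $s_t=0$. Except with probability $Re^{-cn/k}$, all non-zero scales $\bar s_t$ and $\bar s_t/K$ with $t\le T$ are regular. We assume this from now on.

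**Sampling events.** Call a positive neuron *exposed* at iteration $t$ if at least $pm/2$ of the samples $x_1,\dots,x_m$ would push it if picked. Condition on $\Xi$ and on the earlier picks. At an exposed iteration, such a push occurs with probability at least $p/8$, and $x_0$ is picked with probability $1/n$.

Let $t_0:=\lceil m^{3/4}\rceil$. We further assume the following.

- (S1) The sample $x_0$ is not picked before iteration $t_0$.
- (S2) For every positive $j$ and every $N\ge t_0$, the first $N$ iterations at which $j$ is exposed, if they exist, contain at least $pN/16$ pushes of $j$ by $x_1,\dots,x_m$ and at most $\kappa pN/32$ picks of $x_0$.

By Chernoff bounds, for large $m$ these fail with probability at most
$$\frac{t_0}n+k\sum_{N\ge t_0}\big(e^{-pN/64}+2^{-\kappa pN/32}\big)\le n^{-1/4}.$$

The rest of the proof is deterministic.

**The invariant.** Put $\mu_t:=\varepsilon_2m\bar s_t/\sqrt k$. We prove by induction on $t\le T$ that

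$$a_{j0}^t\le\frac\kappa2\min\{U_j^t,\mu_t\}\quad\text{for every positive }j,\tag{3}$$

and we show along the way that $W^t$ has a non-positive margin. Inequality (3) implies $\kappa a_{j0}^t\le s_t/\sqrt k$. By (1), a positive neuron therefore satisfies

$$\xi_{ji}(s_t^2)\ge s_t\ \Longrightarrow\ z_{ji}^t\ge0\qquad(i\ge1).\tag{4}$$

For $t\le t_0$, (3) follows from (S1). Since $pm>t_0$, some $i\in\mathcal I_j(\bar s_t)$ has not yet been picked, and (2) gives $f(x_i;W^t)\le0$.

Now let $t\ge t_0$, assume (3) at all iterations up to $t$, and fix a positive $j$.

*Step 1: neuron $j$ is exposed early on.* Put $t_1:=\lfloor pmh/(4\eta)\rfloor\ge t_0$, and let $r\le\min\{t,t_1\}$. For $i\in\mathcal I_j(\bar s_r)$, (4) and (2) give $z_{ji}^r\ge0$ and $f(x_i;W^r)\le H_i^r$.

If $H_i^r\ge1$, then $x_i$ has been picked at least $\max\{1,1/(k\eta)\}\ge h/(2\eta)$ times. This holds for at most $2\eta r/h\le pm/2$ indices, so $j$ is exposed at $r$. By (S2),

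$$U_j^t\ge\frac{\eta p}{16}\min\{t,t_1\}\ge\frac{p^2}{128}\min\{\eta t,mh\}>0.\tag{5}$$

*Step 2: if $U_j^t\le\mu_t$, then $j$ is exposed at $t$ and some sample has negative output.* Write $s=\bar s_t$. By (5), $s>0$ and
$$\min\{\eta t,mh\}\le\varepsilon_1ms/\sqrt k .$$
We claim that $H_i^t\ge\sqrt k\,s$ for at most $2\varepsilon_1m$ indices $i\in\mathcal I_j(s)$.

If the minimum is $\eta t$, the claim follows from $\sum_iH_i^t\le k\eta t\le\varepsilon_1m\sqrt k\,s$.

Otherwise $kh\le\varepsilon_1\sqrt k\,s$. Let $t'\le t$ be the first iteration with $s_{t'}\ge s/K$. For $i\in\mathcal I_j(s)$, Lemma 3 at scale $s/K$ and property (a) give
$$H_i^{t'}\le C_3kh+\tfrac14\sqrt k\,s\le\tfrac12\sqrt k\,s .$$
By (b) and (4), neuron $j$ is active on $x_i$ throughout $[t',t]$. It thus takes part in every update made by $x_i$ in that period, and
$$H_i^t\le\tfrac12\sqrt k\,s+ka_{ji}^t .$$
So $H_i^t\ge\sqrt k\,s$ forces $a_{ji}^t\ge s/(2\sqrt k)$. Since $U_j^t\le\varepsilon_1ms/\sqrt k$, the claim follows.

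At least $pm-2\varepsilon_1m\ge pm/2$ indices of $\mathcal I_j(s)$ remain. For each of them, (c) and (2) give $f(x_i;W^t)<0$, and (4) gives $z_{ji}^t\ge0$.

*Step 3: if $U_j^t>\mu_t$, then $j$ is inactive on $x_0$.* By (1), (R1), and (3),
$$z_{j0}^t\le\varepsilon\bar s_t\sqrt{m/k}-\frac\kappa2U_j^t=\frac\kappa2(\mu_t-U_j^t)<0 .$$

If Step 2 applies to some positive neuron, then some sample has negative output. Otherwise Step 3 applies to all positive neurons, and $f(x_0;W^t)\le0$. In both cases $W^t$ has a non-positive margin.

*Step 4: the invariant persists.* The right side of (3) is non-decreasing in $t$, so we need only consider the case in which $x_0$ pushes $j$ at $t$. Then $U_j^{t+1}=U_j^t\le\mu_t$ by Step 3.

By (S1) and Steps 2 and 3, every push of $j$ by $x_0$ so far occurred while $j$ was exposed. Let $N$ be the number of exposed iterations among $0,\dots,t$. Step 1 gives $N\ge t_0$, so (S2) yields
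$$a_{j0}^{t+1}\le\frac{\eta\kappa pN}{32}\le\frac\kappa2U_j^{t+1}\le\frac\kappa2\mu_{t+1}.$$
This completes the induction. ∎

### A.4 Proof of Lemma 2

By Brownian scaling, take $s=1$.

*(R1).* By the maximal inequality, this fails with probability at most $2ke^{-\varepsilon^2m/(2k)}$.

*(R2).* Cover $[1/k,1]$ by at most $k$ intervals $[2^{-l-1},2^{-l}]$. A Brownian motion stays above $\sqrt u$ on any one of them with probability $q$. These events are increasing in the increments, so by Harris's inequality any two hold together with probability at least $q^2$. A Chernoff bound over the $k/2$ positive neurons and a union bound over pairs of intervals give
$$\mathbb P(i\text{ is not spread})\le k^2e^{-q^2k/16}\le C_0/k$$
for a universal $C_0\ge1$. Doob's inequality, (F3), and Cauchy–Schwarz then give

$$\mathbb EY_i(1)\le(2+8+2\sqrt{C_0})\sqrt k .\tag{6}$$

Except with probability $e^{-m/(3k)}+3e^{-m/2}$, the following three bounds hold.

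- At most $2C_0m/k$ indices are not spread. This is a Chernoff bound.
- $\sum_iF_i^*(1)\le9m\sqrt k$. This follows from (F1) and (F3), because the sum is $\sqrt{km}$-Lipschitz and $\mathbb EF_i(u)=0$.
- $\sum_{i,j}\sup_{u'\le u}\xi_{ji}(u')^2\le9kmu$ for $u\in\{1/k,1\}$. This follows from (F1), because the square root of the sum is $\sqrt u$-Lipschitz and has mean at most $2\sqrt{kmu}$.

The last bound implies $\sum_{i\in I}X_i(u)\le3k\sqrt{|I|mu}$ for every index set $I$. Apply this to all indices with $u=1/k$, and to the non-spread indices with $u=1$. We obtain (R2) with $C_2:=12+3\sqrt{2C_0}$. By (6), also $\mathbb EY_i(1)\le C_2\sqrt k$.

*(R3).* Fix $i$ and a positive $j$. By scaling and Markov's inequality, (a) fails with probability at most $1/100$. The event $\xi_{ji}(K^{-2})\ge2/K$ has probability above $1/50$. Both events depend only on times up to $K^{-2}$.

Independently of them, the later increments satisfy $\xi_{ji}(u)-\xi_{ji}(K^{-2})\ge\sqrt u-2/K$ on $[K^{-2},1]$ with positive probability. Hence (a) and (b) hold together with probability at least some $p'>0$ that depends only on $K$.

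Now shift the path of each negative neuron on sample $i$ by a function that vanishes up to time $1/8$, rises linearly to $A/\sqrt k$ at time $1/4$, and then stays constant. The total squared Cameron–Martin norm is $4A^2$. The shift does not affect (a) or (b).

After the shift, $F_i(u)$ has mean at most $-A\sqrt k/4$ for $u\ge1/4$. By (F3) and Markov's inequality, (c) then fails with probability at most $8/(A/4-1)$. Choose $A$ so that this equals $p'/2$. By (F2),
$$\mathbb P\big(i\in\mathcal I_j(1)\big)\ge(p'/2)^2e^{-4A^2}=:2p .$$
These events are independent over $i$, so (R3) fails with probability at most $ke^{-pm/4}$.

For small $c$ and $k\le cn/\log n$, the failure probabilities sum to at most $\frac12e^{-cn/k}$. ∎

### A.5 Proof of Lemma 3

Assume $t\ge1$, and put $\theta:=1+\kappa\sum_ja_{j0}^{t-1}$ and $\bar H:=\frac1m\sum_{i\ge1}H_i^t$.

When $x_0$ pushes a negative neuron, that neuron is active on $x_0$. By (1) and (R1), each negative neuron therefore has
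$$a_{j0}^{t-1}\le s\sqrt{m/k}+\kappa U_j^t+\eta .$$
Combine this with the hypothesis on positive neurons and with $\kappa^2\sum_jU_j^t=\delta^2\bar H$. This gives

$$\theta\le kh+\sqrt k\,s+\delta^2\bar H.\tag{7}$$

*A crude bound.* Let $t'\le t$, and suppose that $s_r^2\le u$ for all $r<t'$. Considering the last push of a negative neuron by $x_i$, we get from (1)
$$a_{ji}^{t'}\le\sup_{u'\le u}|\xi_{ji}(u')|+\kappa a_{j0}^{t-1}+\eta .$$
At the last iteration $r<t'$ at which $x_i$ pushes any neuron, (1) and $\sigma(z)\ge z$ give
$$1>f(x_i;W^r)\ge\sum_{j\text{ positive}}a_{ji}^r-X_i(u)-(\theta-1).$$
Adding the contributions of both signs,

$$H_i^{t'}\le2X_i(u)+2\theta+k\eta.\tag{8}$$

This also holds if there was no push. For a non-spread index, we use (8) with $t'=t$ and $u=s^2$.

*Spread indices.* Let $t'$ be the smaller of $t$ and the first iteration $r$ with $s_r^2\ge s^2/k$. Use (8) for this $t'$ with $u=s^2/k$.

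Let $N$ count the iterations in $[t',t)$ at which $x_i$ is picked and has positive loss. If $N\ge1$, let $r^*$ be the last of them. For each earlier one, say $r$, at least $k/C_1$ positive neurons have
$$\xi_{ji}(s_r^2)\ge s_r\ge\kappa a_{j0}^r\qquad\text{and}\qquad\xi_{ji}(s_{r^*}^2)\ge0 .$$
These neurons are pushed at $r$, and those pushes count in the left side of (2) at $r^*$. Since $f(x_i;W^{r^*})<1$,
$$(N-1)\,\eta k/C_1\le\theta+F_i^*(s).$$
Hence $H_i^t-H_i^{t'}\le Nk\eta\le C_1(\theta+F_i^*(s))+k\eta$.

In both cases we have shown that

$$H_i^t\le(C_1+2)\big(\theta+k\eta+Y_i(s)\big).\tag{9}$$

Average (9) over $i$, use (R2), and substitute into (7). Since $(C_1+2)\delta^2\le1/2$, we obtain $\theta\le3kh+(2+C_2)\sqrt k\,s$. Inserting this into (9) proves the lemma. ∎

### A.6 Proof of Proposition 3

By symmetry, it suffices to treat the positive class with probability $0.95$. We use the notation of Appendix A.3, with all Brownian motions evaluated at time $1$. For $k\ge Cn$, Chernoff's and Markov's inequalities give the following with that probability.

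- For every $0\le i\le m$, at least $k/C_1$ positive neurons have $\xi_{ji}\ge1$.
- $|F_0|\le100\sqrt k$ and $\sum_{i\ge1}|F_i|\le100m\sqrt k$.

Let $A_i^t$ be $\eta$ times the number of iterations before $t$ at which $x_i$ is picked and has positive loss. Put $A^t:=\kappa\sum_{i\ge1}A_i^t$.

Suppose that $A^r\le1$ and $A_0^r\le1$ for all $r<t$. By (1), the positive neurons with $\xi_{ji}\ge1$ have then stayed active on $x_i$. Apply (2), and its analogue for $x_0$, at the last pick with positive loss. This gives

$$A_i^t\le\eta+\frac{C_1(1+|F_i|)}k+C_1\kappa A_0^t\quad(i\ge1),\qquad A_0^t\le\eta+\frac{C_1(1+|F_0|)}k+C_1A^t .$$

Sum the first inequality over $i$ and substitute the second. Since $C_1^2\delta^2=1/4$, we get $A^t\le O(\sqrt{m/k})+A^t/4$. Thus $A^t$ and $A_0^t$ are $O(\sqrt{m/k})$, and both are at most $1$ when $C$ is large. By induction, these bounds hold for all $t$.

The total number of picks with positive loss is therefore at most $\sup_t(A^t/\kappa+A_0^t)/\eta=O(m)$. Every sample is almost surely picked infinitely often, so the loss is eventually zero. ∎
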